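# Light Schrödinger Bridge in Polynomial Time for Well-Conditioned Log-Concave Markov Chains at Fixed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Light Schrödinger Bridge solver (LightSB) owes its closed-form plan and drift to a Gaussian mixture potential. Its theory does not say how large the mixture must be, or whether good parameters can be found efficiently. We settle both points for a nonparametric high-dimensional class: strongly log-concave, log-smooth distributions whose coordinates form a Markov chain, with fixed conditioning and Markov order. We keep the Gaussian mixture, store its exponentially many weights as a tensor train, and train it by convex stochastic optimization. In dimension $D$ and at noise level $\epsilon\le1$, the solver reaches expected path-space KL error $\delta$ from $\mathrm{poly}(D,1/\epsilon,1/\delta)$ unpaired samples. Its size and number of arithmetic operations are at most $(2D/(\epsilon\delta))^{O(\log(2/\epsilon))}$, which is polynomial for every fixed $\epsilon$. The key step shows that the Schrödinger log-potential is holomorphic on an $\ell^\infty$ tube whose width does not depend on $D$. We also prove two lower bounds within the same class. An ordinary mixture can need $e^{\Omega(D)}$ components, and tensor trains cannot avoid the factor $\log(2/\epsilon)$ in the exponent.

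## 1 Introduction

The Schrödinger Bridge (SB) between two distributions is the process that joins them while staying closest to a Brownian motion (Léonard, 2014). Its endpoints form the entropic optimal transport (EOT) plan. Korotin, Gushchin and Burnaev (2024) sought a baseline solver for this problem, comparable to $k$-means or logistic regression in theirs. Their LightSB models one Schrödinger potential by a Gaussian mixture, which makes the conditional plan, its normalizer and the drift explicit.

They split the error of LightSB into approximation, statistical and optimization parts. The first vanishes as the mixture grows, at no stated rate. The second is bounded for a fixed mixture size. The third is assumed to be zero. A basic question remains: *can a closed-form solver learn a nonparametric family of high-dimensional bridges with polynomial resources, when all three errors are counted?*

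We answer it positively for log-concave sequential data. Our **main contributions** are:

1. We construct a light solver with tensor-train mixture weights and a convex learning objective (§3.1, §3.2).
2. For well-conditioned log-concave Markov chains of fixed order, we prove that it learns the SB in KL divergence. It needs polynomially many samples and, for each fixed $\epsilon\in(0,1]$, polynomial time (§3.3). We assume neither stationarity nor weak dependence, and we make no assumption on the unknown potentials.
3. We show that ordinary Gaussian mixtures need exponential size on this class, and that the dependence of our exponent on $\epsilon$ has the optimal order for tensor trains (§5).

To our knowledge, this is the first polynomial bound on all three errors of a closed-form SB solver over a nonparametric class of full-dimensional distributions with dependent coordinates.

## 2 Background: Schrödinger Bridges

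We write $\|\cdot\|$ for the Euclidean and operator norms, TV for total variation distance, and $\mathcal N(\cdot|\mu,\Sigma)$ for a Gaussian density. For a set $I$ of coordinates, $y_I$ is the restriction of $y$ to $I$, padded with zeros when a vector in $\mathbb R^D$ is required.

**EOT and SB.** Let $T^*$ be the SB from $p_0$ to $p_1$ for the Wiener prior with volatility $\epsilon$. Its endpoints $(X,Y)$ have the law

$$\pi^*(x,y)=\exp\big(\langle x,y\rangle/\epsilon-\Phi(x)-\Psi(y)\big)\,p_0(x)\,p_1(y),\tag{1}$$

and between them $T^*$ is a Brownian bridge. The *adjusted potential* is $v^*\propto p_1e^{-\Psi}$. We scale it so that $a^*:=\log v^*$ vanishes at $0$.

**Light bridges.** For a positive function $v$, define

$$c_v(x)=\int e^{\langle x,y\rangle/\epsilon}v(y)\,dy,\qquad \pi_v(x,y)=p_0(x)\frac{e^{\langle x,y\rangle/\epsilon}v(y)}{c_v(x)},$$

and $\mathcal L(v)=\mathbb E\log c_v(X)-\mathbb E\log v(Y)$. Let $T_v$ be $\pi_v$ filled in with Brownian bridges. For Gaussian mixtures $v$, Korotin et al. (2024, Propositions 3.1 and 3.3) give

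$$\mathrm{KL}(T^*\|T_v)=\mathrm{KL}(\pi^*\|\pi_v)=\mathcal L(v)-\mathcal L(v^*).\tag{2}$$

**Log-concave Markov chains.** For $\kappa\ge1$ and an integer $m\ge1$, let $\mathcal M_D(\kappa,m)$ be the set of densities $e^{-V}$ on $\mathbb R^D$ with $V\in C^2$, mean in $[-\kappa,\kappa]^D$, and

$$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I,\qquad \partial_i\partial_jV=0\quad\text{whenever }|i-j|>m .$$

The last condition says that the coordinates form a Markov chain of order $m$. It also covers vector-valued time series. One example, after centering, is $V=\|x\|^2/2+\sum_if_i(x_i,x_{i+1})$ with arbitrary convex $f_i$ whose Hessians are uniformly bounded.

> **Learning setup.** The learner knows $\kappa$, $m$, the noise $\epsilon\in(0,1]$ and an accuracy $\delta\in(0,1]$. It receives independent samples from unknown $p_0,p_1\in\mathcal M_D(\kappa,m)$ and must return $v$ with $\mathbb E\,\mathrm{KL}(T^*\|T_v)\le\delta$. Real arithmetic, elementary functions, rounding, and uniform or Gaussian draws each count as one operation.

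Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\kappa$ and $m$.

## 3 Tensor-Train Light Schrödinger Bridge Solver

We derive the model and its objective in §3.1, describe the algorithm in §3.2 and state its guarantee in §3.3. All proofs are in Appendix A.

### 3.1 Deriving the Learning Objective

Let $\Gamma\subset\mathbb R$ be finite. A *tensor-train potential of rank $r$* is a Gaussian mixture

$$v(y)=\sum_{k\in\Gamma^D}\alpha(k)\,\mathcal N(y|k,\sigma^2I),\qquad \alpha(k)=A_1(k_1)A_2(k_2)\cdots A_D(k_D)\ge0 .\tag{3}$$

The real matrices $A_i(\cdot)$ have at most $r$ rows and columns, the first being a row and the last a column. The mixture has up to $|\Gamma|^D$ components, but it is described by $D|\Gamma|r^2$ numbers. We call this quantity its *size*.

**Proposition 3.1 (Closed forms).** *Let $v$ be as in (3) and $s=\sigma^2/\epsilon$. Write $\Delta_t=1-t+ts$, and let $w_{x,t}$ be the probability distribution on $\Gamma^D$ proportional to $\alpha(k)\exp\frac{2\langle k,x\rangle-t\|k\|^2}{2\epsilon\Delta_t}$. Then*

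$$c_v(x)=e^{s\|x\|^2/(2\epsilon)}\prod_{i=1}^D\Big(\sum_{k_i\in\Gamma}A_i(k_i)e^{k_ix_i/\epsilon}\Big),\qquad \pi_v(y|x)=\sum_kw_{x,0}(k)\,\mathcal N(y|k+sx,\sigma^2I),$$

*and $T_v$ has the drift $g(x,t)=\big(\sum_kk\,w_{x,t}(k)-(1-s)x\big)/\Delta_t$. Evaluating any of these, or sampling $\pi_v(\cdot|x)$ exactly, takes $O(D|\Gamma|r^2)$ operations.*

It is not evident that a small rank suffices, because the bridge between two Markov chains is generally not Markov along the coordinates. Exponential decay of the interactions in $\Psi$ does not settle the matter either. It leaves functions of about $\log D$ variables, and tabulating those to accuracy $1/D$ costs $D^{\Theta(\log D)}$. The next result removes this obstacle. Put

$$\gamma=\frac1{8m^2\kappa^2},\qquad L=\frac{4\kappa}{\epsilon^2}.$$

**Theorem 3.2 (Holomorphic expansion of the potential).** *There is $c_0=c_0(\kappa,m)\in(0,1]$ with the following property. For $p_0,p_1\in\mathcal M_D(\kappa,m)$ and $\epsilon\in(0,1]$,*

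$$\Psi(y)=\Psi(0)+\langle\nabla\Psi(0),y\rangle+\sum_I\Psi_I(y_I),$$

*where $I$ runs over the intervals of $\{1,\dots,D\}$. With $\omega=c_0\epsilon^4$, each $\Psi_I$ extends holomorphically to a neighborhood of the tube $\|\mathrm{Im}\,z\|_\infty\le\omega$. On this tube,*

$$|\Psi_I(z_I)|\le70L\,e^{-\gamma|I|/2}\|z_I\|^2 .\tag{4}$$

Since the tube is measured in $\ell^\infty$, we can use Taylor polynomials on cubes whose side does not shrink with $D$. A polynomial of degree $O(\log D)$ in $O(\log D)$ variables has only polynomially many coefficients.

**Parameterization.** For sufficiently large constants $C_1$ and then $\Lambda_0$, both depending only on $\kappa,m$, set

$$\Lambda=\Big\lceil\frac{\Lambda_0D}{\epsilon\delta}\Big\rceil,\quad R=\Big\lceil\frac{100\log\Lambda}{\gamma}\Big\rceil,\quad M=\Big\lceil\frac{C_1R}{\epsilon^2}\Big\rceil,\quad \rho=\frac{\gamma\omega}8,\quad \sigma=\Lambda^{-5},\quad h=\sigma^2 .$$

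Split the coordinates into consecutive *blocks* $B_1,\dots,B_J$ of length $R$, the last possibly shorter. The *windows* are $W_j=B_j\cup B_{j+1}$, with $B_{J+1}=\emptyset$.

A *cell* of a block is a cube $\prod_i[\rho n_i,\rho n_i+\rho)$, with integers $n_i$, that meets the centered ball of radius $4\kappa\sqrt R$. A cell of a window is a product of cells of its blocks. Let $\mathcal D\subset\mathbb R^D$ be the set of points all of whose blocks lie in cells. Every block of such a point has norm at most $5\kappa\sqrt R$. Put

$$\Gamma=h\mathbb Z\cap[-5\kappa\sqrt R,5\kappa\sqrt R],\qquad \mathcal K=h\mathbb Z^D\cap\mathcal D\subset\Gamma^D .$$

We model the log-weights on $\mathcal K$ by

$$a_\theta(k)=\sum_{i=1}^D\tau_i(k_{[i-m,i]})+\sum_{j=1}^JP_{j,Q_j}\Big(\frac{k_{W_j}-z_{Q_j}}\rho\Big).\tag{5}$$

Here $Q_j$ is the cell containing $k_{W_j}$, $z_Q$ is the center of $Q$, and indices below $1$ are dropped. Each $\tau_i$ is a table with entries in $[-\Lambda^3,\Lambda^3]$. Each $P_{j,Q}$ is a polynomial of degree at most $5M$ with $\|P_{j,Q}\|_1\le M$, where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

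The entries and coefficients form a vector $\theta$ in a set $\Theta\subset\mathbb R^N$, which is a product of intervals and $\ell^1$ balls. The model is linear: $a_\theta(k)=\langle\theta,\chi(k)\rangle$ with features $\chi(k)\in[-1,1]^N$.

For any function $a$ on $\mathcal K$, let $v_a(y)=h^D\sum_{k\in\mathcal K}e^{a(k)}\mathcal N(y|k,\sigma^2I)$. Below, $\|a\|_\infty$ is the maximum of $|a|$ over $\mathcal K$.

**Proposition 3.3 (Accuracy and size of the model).** *In the learning setup, the following hold.*

1. *Some $\theta^\circ\in\Theta$ satisfies $\|a_{\theta^\circ}-a^*\|_\infty\le1/\Lambda$.*
2. *For every $\theta\in\Theta$ we have $\|a_\theta\|_\infty\le2\Lambda^4$. There is also $\tilde a_\theta$ with $\|\tilde a_\theta-a_\theta\|_\infty\le\Lambda^{-5}$ such that $v_{\tilde a_\theta}$ is a tensor-train potential. Its size, the cost of constructing it, and $N$ are all at most $\Lambda^{C\log(2/\epsilon)}$.*

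The LightSB loss is not convex in $a$ in general, so we replace it by a convex bound. Let $q(k|y)\propto\mathcal N(y|k,\sigma^2I)$ be a random rounding of $y$ to $\mathcal K$, and define

$$F(a)=\mathbb E\log\Big(h^D\sum_{k\in\mathcal K}e^{a(k)+\langle k,X\rangle/\epsilon}\Big)-\mathbb E\sum_{k\in\mathcal K}q(k|Y)\,a(k).\tag{6}$$

**Proposition 3.4 (Convex reformulation).** *In the learning setup, $F$ is convex and $2$-Lipschitz for $\|\cdot\|_\infty$. For every $a$,*

$$\mathrm{KL}(T^*\|T_{v_a})\le F(a)-F(a^*)+C/\Lambda .$$

**Relation to prior work.** The construction borrows from three sources.

**(a) Tensor weights.** Tensor trains are due to Oseledets (2011) and are known in physics as matrix product states. Kuznetsov et al. (2019) used lattice Gaussian mixtures with tensor-network weights as latent priors. We use such a mixture as a Schrödinger potential and bound its rank.

**(b) Covariance estimates.** Fathi et al. (2020) and Chewi and Pooladian (2023) propagate convexity bounds through the Schrödinger system. We do so with the covariance formula of Helffer and Sjöstrand (1994) and the exponential weights of Combes and Thomas (1973).

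**(c) Zero-free regions.** Analyticity of one-dimensional Gibbs systems goes back to work such as Dobrushin (1973). Truncating the logarithm of a zero-free partition function is the method of Barvinok (2016), made polynomial for bounded-degree graphs by Patel and Regts (2017). Here the Hamiltonian is the unknown solution of the Schrödinger system, and it has unbounded variables and unbounded range.

### 3.2 Training and Inference Procedures

**Training** has two stages.

*Stage 1: Markov histograms.* Partition $[-\Lambda,\Lambda)$ into bins of width $\Lambda^{-8}$, and replace each coordinate of each sample by its nearest bin. For each marginal, form the order-$m$ chain whose transitions at position $i$ are the empirical conditional frequencies, using uniform transitions after unseen histories. Drawing bins from this chain and then a uniform point in those bins defines the densities $\hat p_0,\hat p_1$.

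*Stage 2: projected stochastic gradient descent.* Start at $\theta=0$ and repeat the following step $N^2\Lambda^8$ times. Draw $x\sim\hat p_0$ and $y\sim\hat p_1$. Draw $k^-\in\mathcal K$ with probability proportional to $e^{\tilde a_\theta(k)+\langle k,x\rangle/\epsilon}$, and draw $k^+\sim q(\cdot|y)$. Update

$$\theta\leftarrow\mathrm{Proj}_\Theta\Big(\theta-\frac{\chi(k^-)-\chi(k^+)}{N\Lambda}\Big).\tag{7}$$

Let $\bar\theta$ be the average of the points at which the steps were taken. Return $\hat v=v_{\tilde a_{\bar\theta}}$.

**Inference.** Proposition 3.1 gives the conditional density, the drift and exact endpoint samples. Intermediate times are filled in by Brownian bridges. Neither training nor inference needs MCMC or a discretized SDE.

### 3.3 Polynomial Learning Property

**Theorem 3.5 (Main result).** *For all $\kappa,m$ there are constants $\Lambda_0,C$ with the following property. Let $D\ge1$, $\epsilon,\delta\in(0,1]$, $p_0,p_1\in\mathcal M_D(\kappa,m)$ and $\Lambda=\lceil\Lambda_0D/(\epsilon\delta)\rceil$. Given $\Lambda^{10m+22}$ independent samples from each marginal, the solver returns a tensor-train potential $\hat v$ with*

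$$\mathbb E\,\mathrm{KL}(T^*\|T_{\hat v})\le\delta .$$

*The size of $\hat v$ and the number of operations used in training are at most $\Lambda^{C\log(2/\epsilon)}$. The same bound holds for each evaluation of the drift or conditional density, and for each endpoint sample.*

The error is the total KL divergence over all $D$ coordinates and the whole time interval $[0,1]$. The exponent in the sample size depends on neither $\kappa$ nor $\epsilon$.

## 4 Related Work

**Light solvers.** LightSB combines the objective of Mokrov et al. (2024) with the mixture potentials of Gushchin et al. (2023). Later variants change the training loss (Gushchin et al., 2024) or the geometry (Aramayo-Carrasco et al., 2026). Changing the loss cannot overcome the size barrier of §5.1.

**Statistical theory.** Puchkin et al. (2025) bound the error of empirical risk minimization over a class of potentials. Patarusau et al. (2026) approximate and estimate potentials by neural networks under a low-dimensional data model. Pooladian and Niles-Weed (2024) analyze an efficient Sinkhorn plug-in estimator, stopped before time $1$, with rates governed by intrinsic dimension. Our marginals have full intrinsic dimension, and our guarantee includes optimization.

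**Local and tensor structure.** Gottwald and Reich (2024) localize a sampler based on the bridge from a distribution to itself. Gottwald et al. (2025) localize diffusion-model scores for log-concave graphical models, where the forward process is explicit and no Schrödinger system arises. Rohrbach et al. (2022) bound tensor-train ranks of Gaussian densities. Strössner and Kressner (2022) use tensor networks for discrete multi-marginal transport, with modes indexed by marginals rather than by coordinates.

**Summary.** Table 1 compares our guarantees with those proved for LightSB.

| | LightSB | This paper |
|---|---|---|
| Marginals | compactly supported | $\mathcal M_D(\kappa,m)$ |
| Closed-form plan and drift | yes | yes |
| Size for KL error $\delta$ | finite | $\mathrm{poly}(D/\delta)$ at fixed $\epsilon$ |
| Samples | bound for fixed mixture size | $\mathrm{poly}(D/(\epsilon\delta))$ |
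| Optimization | assumed exact | $\mathrm{poly}(D/\delta)$ operations at fixed $\epsilon$ |

*Table 1: Guarantees of the two solvers, with $\kappa$ and $m$ fixed.*

## 5 Illustrations: Two Lower Bounds

### 5.1 Ordinary Mixtures Need Exponential Size

**Proposition 5.1.** *Let $p_0=\mathcal N(0,I)$ and $p_1(y)\propto\prod_i\exp(-(y_i^2+\cos y_i)/2)$. Both lie in $\mathcal M_D(2,1)$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $D$, every mixture $v$ of $K$ Gaussians with arbitrary covariances satisfies*

$$\mathrm{KL}(T^*\|T_v)\ge c_\epsilon D-\log K .$$

### 5.2 The Dependence on the Noise Is Necessary

**Proposition 5.2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$, there are $D\le\log(1/\epsilon)$ and Gaussian $p_0,p_1\in\mathcal M_D(5,1)$ such that every tensor-train potential $v$ of rank $r$ satisfies*

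$$\mathrm{KL}(T^*\|T_v)\ge c\log^2(1/\epsilon)-\log(2r).$$

In this example $\log\Lambda=O(\log(1/\epsilon))$ when $\delta=1$. The exponent in the size bound of Theorem 3.5 therefore cannot be replaced by $o(\log(1/\epsilon))$.

## 6 Discussion

**Potential impact.** On the class studied here, the curse of dimensionality in LightSB comes from listing the mixture weights one by one. Once the weights are factored, one solver can have explicit formulas, a convex objective and polynomial guarantees at fixed noise. The objective (6) is a log-partition function minus a linear term, as in logistic regression. The result suggests matching the structure of the weights to the dependence structure of the data.

Limitations are listed in Appendix B.

## Appendix A: Proofs

Write $p_i=e^{-V_i}$ and $\lambda=1/(2\kappa)$. We use two standard facts (Bakry et al., 2014). If $\nabla^2U\succeq\beta I$, then the law proportional to $e^{-U}$ satisfies the Poincaré inequality $\mathrm{Var}f\le\beta^{-1}\mathbb E\|\nabla f\|^2$. It also satisfies $\mathbb P(f>\mathbb Ef+u)\le e^{-\beta u^2/2}$ for $1$-Lipschitz $f$.

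The constants $C$ never depend on $\Lambda_0$. We take $\Lambda_0$ large enough that $L\le\Lambda^2$, $M\le\Lambda^3$ and $\|y\|\le\Lambda$ on $\mathcal D$, and we enlarge it finitely many times below.

### A.1 Proof of Theorem 3.2

A *weight* is a matrix $G=\mathrm{diag}(e^{w_1},\dots,e^{w_D})$ with $|w_{i+1}-w_i|\le\gamma$. The identity is a weight, and so is the inverse of a weight. For a possibly nonsymmetric matrix, $H\succcurlyeq\beta$ means $\xi^\top H\xi\ge\beta\|\xi\|^2$ for all real $\xi$. In this subsection $\|\cdot\|_2$ is the $L^2$ norm under the law being considered.

**Lemma A.1.** *Let $U\in C^2$ be strongly convex with bounded Hessian, and let $\mu\propto e^{-U}$ have covariance matrix $\Sigma$. Let $G$ be a positive diagonal matrix with $G\nabla^2U\,G^{-1}\succcurlyeq\lambda$ everywhere. Then, for $f,g\in H^1(\mu)$,*

$$|\mathrm{Cov}(f,g)|\le\lambda^{-1}\|G\nabla f\|_2\,\|G^{-1}\nabla g\|_2 .\tag{8}$$

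*Moreover, $G\Sigma G^{-1}\succcurlyeq0$ and $\|G\Sigma G^{-1}\|\le1/\lambda$.*

*Proof.* For vector fields in $H^1(\mu)$, let

$$\mathfrak a(\xi,\eta)=\sum_i\mathbb E\langle\nabla\xi_i,\nabla\eta_i\rangle+\mathbb E\langle\eta,\nabla^2U\,\xi\rangle .$$

The Helffer–Sjöstrand formula provides $\xi\in H^1(\mu;\mathbb R^D)$ such that

$$\mathfrak a(\xi,\eta)=\mathbb E\langle\nabla f,\eta\rangle\ \text{ for all }\eta,\qquad \mathrm{Cov}(f,g)=\mathbb E\langle\xi,\nabla g\rangle\ \text{ for all }g .$$

We recall why it holds. The operator $\mathcal A=-\Delta+\nabla U\cdot\nabla$ has core $C_c^\infty$ and a spectral gap, so $\mathcal A\varphi_n\to f-\mathbb Ef$ in $L^2$ for some $\varphi_n\in C^\infty_c$. Bochner's identity $\mathfrak a(\nabla\varphi,\nabla\varphi)=\|\mathcal A\varphi\|_2^2$ makes $\nabla\varphi_n$ converge in $H^1$ to a field $\xi$. Integration by parts gives both identities for compactly supported test functions, and density extends them.

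Take $\eta=G^2\xi$. Since $G$ is constant and diagonal, the first part of $\mathfrak a$ is nonnegative. Hence

$$\mathbb E\langle G\nabla f,G\xi\rangle=\mathfrak a(\xi,G^2\xi)\ge\lambda\|G\xi\|_2^2 .\tag{9}$$

This gives $\|G\xi\|_2\le\|G\nabla f\|_2/\lambda$, and so (8). Applying (8) to linear functions gives the norm bound. Finally, for $f(x)=\langle u,x\rangle$, the left side of (9) equals $\mathrm{Cov}(f,\langle G^2u,x\rangle)=(Gu)^\top G\Sigma G^{-1}(Gu)$. This quantity is therefore nonnegative. ∎

**Lemma A.2.** *The potentials $\Phi,\Psi$ are smooth and convex, and $\nabla^2\Psi\preceq LI$. For $U=V_0+\Phi$ or $U=V_1+\Psi$, and for every weight $G$,*

$$G\nabla^2U\,G^{-1}\succcurlyeq\lambda,\qquad\|G\nabla^2U\,G^{-1}\|\le L .\tag{10}$$

*Proof.* Let $H=\nabla^2V_i(x)$. The matrix $GHG^{-1}-H$ has at most $2m$ nonzero entries in each row and column. Each has absolute value at most $\kappa(e^{m\gamma}-1)\le2\kappa m\gamma$. Its norm is thus at most $4m^2\kappa\gamma=\lambda$. It follows that $GHG^{-1}\succcurlyeq\lambda$ and $\|GHG^{-1}\|\le2\kappa$.

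Call a $C^2$ function $f$ *good* if its Hessian is bounded and $G\nabla^2f\,G^{-1}\succcurlyeq0$ everywhere, for all weights $G$. A Sinkhorn half-step maps $f$ to

$$x\mapsto\log\int e^{\langle x,y\rangle/\epsilon-f(y)-V_i(y)}dy .$$

The Hessian of this function is $\epsilon^{-2}$ times the covariance of the normalized integrand. By Lemma A.1, half-steps preserve goodness. The standard initialization $\|\cdot\|^2/(2\epsilon)$ is good, so all Sinkhorn iterates $\Phi_n,\Psi_n$ are good.

For the quadratic cost and subgaussian marginals, the Sinkhorn couplings converge to $\pi^*$ in total variation (Nutz and Wiesel, 2023). Along a subsequence, $\Phi_n(x)+\Psi_n(y)$ therefore converges almost everywhere to $\Phi(x)+\Psi(y)$. By convexity the convergence is locally uniform, and we choose these convex versions of $\Phi,\Psi$.

The marginal constraints in (1) express each potential as a half-step of the other. Both are thus smooth, with Hessians at most $\kappa\epsilon^{-2}I$ by the Poincaré inequality. The inequalities $\xi^\top G\nabla^2f\,G^{-1}\xi\ge0$ are linear in $f$ and pass to the limit in the sense of distributions. Hence $\Phi$ and $\Psi$ are good. One more application of Lemma A.1 bounds $\|G\nabla^2\Phi\,G^{-1}\|$ and $\|G\nabla^2\Psi\,G^{-1}\|$ by $2\kappa/\epsilon^2$. Adding the bounds for $V_i$ gives (10). ∎

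**Lemma A.3 (No zeros in a dimension-free cube).** *Let $U\in C^2$ satisfy (10) for all weights, and let $Z$ have density proportional to $e^{-U}$. Put $A=1+L/\lambda$ and $b=\lceil\gamma^{-1}\log(4A)\rceil$. Then $\mathbb Ee^{\mathrm i\langle s,Z\rangle}\ne0$ for every $s\in\mathbb R^D$ with*

$$\|s\|_\infty\le s_0:=\frac{\sqrt\lambda}{6A\sqrt b}.$$

*Proof.* **Stage 1.** Split the coordinates into $P=\{1,\dots,j\}$ and its complement $P^c$. Let $g$ be a bounded real $C^1$ function with bounded gradient. Differentiation under the integral, justified by the Gaussian tails, gives

$$\nabla_P\,\mathbb E[g|Z_P]=\mathbb E[\nabla_Pg|Z_P]-\mathrm{Cov}(g,\nabla_PU\,|\,Z_P).$$

The conditional law satisfies the assumptions of Lemma A.1, because (10) passes to principal submatrices. For a unit vector $u$ supported on $P$, (10) also gives $\|G^{-1}\nabla_{P^c}\langle Gu,\nabla U\rangle\|\le L$. By (8),

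$$\|G\,\mathrm{Cov}(g,\nabla_PU|Z_P)\|\le(L/\lambda)\,\mathbb E\big[\|G\nabla g\|^2\,\big|\,Z_P\big]^{1/2}.$$

Thus $\mathbb E[g|Z_P]$ is again a bounded $C^1$ function with bounded gradient, and

$$\|G\nabla\mathbb E[g|Z_P]\|_2\le A\|G\nabla g\|_2 .\tag{11}$$

Summing squares over real and imaginary parts extends (11) to complex $g$.

**Stage 2.** By translation, assume $\mathbb EZ=0$. Define

$$f_j=\mathbb E\big[e^{\mathrm i\sum_{l>j}s_lZ_l}\,\big|\,Z_1,\dots,Z_j\big],\qquad G_j=\mathrm{diag}\big(e^{\gamma(j-l)}\big)_{l=1}^D .$$

We show by induction over $j=D,D-b,D-2b,\dots$ that

$$\mathbb Ef_j\ne0,\qquad\|G_j\nabla f_j\|_2\le\sqrt\lambda\,|\mathbb Ef_j| .\tag{12}$$

This holds for $f_D=1$. Assume it holds at $j$. The function $f_j$ depends only on coordinates where the entries of $G_j$ are at least $1$. The Poincaré inequality therefore gives $\|f_j\|_2\le\sqrt2\,|\mathbb Ef_j|$.

Let $j'=\max(j-b,0)$ and $E=\exp(\mathrm i\sum_{j'<l\le j}s_lZ_l)$, so that $f_{j'}=\mathbb E[Ef_j|Z_1,\dots,Z_{j'}]$. Since $\|E-1\|_2\le s_0\sqrt{b/\lambda}\le1/6$,

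$$|\mathbb Ef_{j'}|\ge|\mathbb Ef_j|-\|E-1\|_2\|f_j\|_2\ge\tfrac12|\mathbb Ef_j|>0 .$$

If $j'=0$, this is the assertion of the lemma. Otherwise $G_{j'}=e^{-\gamma b}G_j$, and the entries of $G_{j'}$ are at most $1$ on $(j',j]$. Using (11) and $|E|=1$,

$$\|G_{j'}\nabla f_{j'}\|_2\le A\big(s_0\sqrt b\,\|f_j\|_2+e^{-\gamma b}\|G_j\nabla f_j\|_2\big)\le\Big(\frac{\sqrt2}6+\frac14\Big)\sqrt\lambda\,|\mathbb Ef_j|\le\sqrt\lambda\,|\mathbb Ef_{j'}| .$$

This is (12) at $j'$. ∎

*Proof of Theorem 3.2.* **Stage 1: extension.** The entire function $z\mapsto\int e^{\sum_lx_lz_l/\epsilon-\Phi(x)-V_0(x)}dx$ takes at $z=y+\mathrm iu$ the value

$$e^{\Psi(y)}\,\mathbb E\big[e^{\mathrm i\langle u,X\rangle/\epsilon}\,\big|\,Y=y\big].$$

By Lemma A.2, Lemma A.3 applies to the law of $X$ given $Y=y$, for every $y$. We have $A,b\le C\epsilon^{-2}$, so $s_0\ge c\epsilon^3$. Choose $c_0\le1$ so that $4\omega<\epsilon s_0$ for all $\epsilon\le1$. The entire function then has no zeros on a convex neighborhood of the tube of width $4\omega$. So $\Psi$ extends holomorphically there, with $\mathrm{Re}\,\Psi(y+\mathrm iu)\le\Psi(y)$.

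Let $\bar\Psi$ be $\Psi$ minus its affine Taylor part at $0$. For real $y$ we have $0\le\bar\Psi(y)\le L\|y\|^2/2$. For $\|u\|_\infty\le2\omega$, apply the Borel–Carathéodory inequality to $\zeta\mapsto\bar\Psi(y+\zeta u)$ with radii $1$ and $2$. At $\zeta=\mathrm i$ it gives

$$|\bar\Psi(y+\mathrm iu)|\le L(\|y\|+2\|u\|)^2+\tfrac32L\|y\|^2\le8L\|y+\mathrm iu\|^2 .\tag{13}$$

**Stage 2: expansion.** For $I=[i,j]$, put

$$\Psi_I(z_I)=\bar\Psi(z_{[i,j]})-\bar\Psi(z_{[i+1,j]})-\bar\Psi(z_{[i,j-1]})+\bar\Psi(z_{[i+1,j-1]}),$$

where an empty interval contributes $\bar\Psi(0)=0$. The sum over $i\le j$ telescopes to $\bar\Psi$. By (13), $|\Psi_I(z_I)|\le32L\|z_I\|^2$ on the tube of width $2\omega$.

The proof of Lemma A.2 gives $\|G\nabla^2\Psi\,G^{-1}\|\le L$. Taking $w_l=\gamma l$ yields $|\partial_i\partial_j\Psi|\le Le^{-\gamma|i-j|}$. For $i<j$ and real $y$, the mixed difference $\Psi_I(y_I)$ is $y_iy_j$ times an average of $\partial_i\partial_j\Psi$. Hence

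$$|\Psi_I(y_I)|\le Le^{-\gamma(|I|-1)}\|y_I\|^2 ,$$

and this bound also holds when $i=j$.

**Stage 3: interpolation.** Fix $z=y+\mathrm iu$ with $\|u\|_\infty\le\omega$. On the strip $0\le\mathrm{Im}\,\zeta\le1$, consider

$$f(\zeta)=\frac{\Psi_I(y_I+2\zeta u_I)}{(\zeta+\mathrm i)^2}.$$

There $|\zeta+\mathrm i|\ge\max(1,|\zeta|)$, so $\|y_I+2\zeta u_I\|^2\le5|\zeta+\mathrm i|^2\|z_I\|^2$. Consequently $|f|\le160L\|z_I\|^2$ on the strip, and $|f|\le5Le^{-\gamma(|I|-1)}\|z_I\|^2$ on the real line. The three-lines theorem at $\zeta=\mathrm i/2$ gives (4), since $\frac94\sqrt{800}\,e^{\gamma/2}\le70$. ∎

### A.2 Proofs of the Propositions in §3.1

*Proof of Proposition 3.1.* Completing the square gives

$$e^{\langle x,y\rangle/\epsilon}\mathcal N(y|k,\epsilon sI)=e^{(2\langle k,x\rangle+s\|x\|^2)/(2\epsilon)}\mathcal N(y|k+sx,\epsilon sI).$$

This proves the formulas for $c_v$ and $\pi_v$. The drift is $\epsilon\nabla_x\log\int\mathcal N(y|x,(1-t)\epsilon I)\,e^{\|y\|^2/(2\epsilon)}v(y)\,dy$ (Korotin et al., 2024, proof of Proposition 3.3). Up to a factor depending on neither $x$ nor $k$, component $k$ contributes

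$$\alpha(k)\exp\frac{-(1-s)\|x\|^2+2\langle k,x\rangle-t\|k\|^2}{2\epsilon\Delta_t}$$

to the integral. Differentiating gives the stated drift.

Every required sum has the form $\sum_k\alpha(k)\prod_if_i(k_i)=\prod_i\sum_{k_i}A_i(k_i)f_i(k_i)$. All left and right partial products can be computed in $O(D|\Gamma|r^2)$ operations. They give the mean of $w_{x,t}$ and the successive laws of $k_i$ given $k_1,\dots,k_{i-1}$. These laws are nonnegative because $\alpha\ge0$, so $k$ can be sampled one coordinate at a time. ∎

*Proof of Proposition 3.3.* **Part 1.** We have $\mathbb E\nabla V_1(Y)=0$ and $\nabla\Psi(y)=\mathbb E[X|Y=y]/\epsilon$, so $\mathbb E\nabla a^*(Y)=-\mathbb EX/\epsilon$. The gradient of $a^*$ is $L$-Lipschitz by (10), and $\mathbb E\|Y\|\le C\sqrt D$. Therefore

$$\|\nabla a^*(y)\|\le\Lambda^2(1+\|y\|).\tag{14}$$

Write $a^*=\ell-\sum_I\Psi_I$, where $\ell(y)=V_1(0)-V_1(y)-\langle\nabla\Psi(0),y\rangle$. The derivative $\partial_i\ell$ does not depend on the coordinates before $i-m$. Switching on the coordinates one at a time thus gives

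$$\ell(y)=\sum_i\big(\ell(y_{[i-m,i]})-\ell(y_{[i-m,i-1]})\big).\tag{15}$$

Use these summands as the tables $\tau_i$. Their arguments have squared norm at most $CR$, while $\ell(0)=0$, $\|\nabla\ell(0)\|\le\Lambda^2$ and $\|\nabla^2\ell\|\le\kappa$. So their entries are at most $\Lambda^3$ in absolute value.

Discard the intervals with $|I|>R$. By (4), this changes the function on $\mathcal K$ by at most $70LD^2\Lambda^2e^{-\gamma R/2}\le70\Lambda^{-44}$. Assign each remaining interval to the index $j$ for which its left endpoint lies in $B_j$. Then $I\subset W_j$.

Fix a cell $Q$ of $W_j$ with center $z$, and expand $u\mapsto\Psi_I(z_I+\rho u_I)$ in a power series. Cauchy's estimates on the polydisc of radius $\omega$, together with (4), bound the coefficient of $u^\beta$ by

$$140L\,e^{-\gamma|I|/2}\big(\|z_I\|^2+|I|\big)(\gamma/8)^{|\beta|}.$$

Summing $(\gamma/8)^{|\beta|}$ over the multi-indices supported on $I$ gives $(1-\gamma/8)^{-|I|}\le e^{\gamma|I|/4}$. Each coordinate lies in at most $n$ intervals of length $n$. The sum of all series assigned to $j$ therefore has coefficient norm at most

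$$140L\sum_{l\in W_j}(z_l^2+1)\sum_{n\ge1}ne^{-\gamma n/4}\le C\epsilon^{-2}R\le M .$$

The last inequality fixes $C_1\ge1$. Let $P_{j,Q}$ be minus this sum, truncated at degree $5M$. On the cell we have $\|u\|_\infty\le1/2$, so truncation costs at most $M2^{-5M}\le e^{-M}\le\Lambda^{-100}$. Summing over the at most $D$ windows proves Part 1.

**Part 2.** From (5), $\|a_\theta\|_\infty\le D\Lambda^3+DM\le2\Lambda^4$.

The coefficient norm is submultiplicative, so $\|e^P\|_1\le e^M$ whenever $\|P\|_1\le M$. Let $E_{j,Q}$ be the Taylor polynomial of $e^{P_{j,Q}}$ of degree $5M$. For real $u$ with $\|u\|_\infty\le1/2$,

$$\big|E_{j,Q}(u)\,e^{-P_{j,Q}(u)}-1\big|\le e^{2M}2^{-5M}\le e^{-M}.$$

In particular, $E_{j,Q}$ is positive there. On $\Gamma^D$, define

$$\alpha_\theta(k)=h^D\prod_ie^{\tau_i(k_{[i-m,i]})}\prod_j\sum_Q\mathbf 1_Q(k_{W_j})\,E_{j,Q}\Big(\frac{k_{W_j}-z_Q}\rho\Big).\tag{16}$$

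This function vanishes off $\mathcal K$. On $\mathcal K$ it equals $h^De^{\tilde a_\theta}$, where $\|\tilde a_\theta-a_\theta\|_\infty\le2De^{-M}\le\Lambda^{-5}$.

It remains to count. The cells of a full block lie in a ball of radius $5\kappa\sqrt R$ in $\mathbb R^R$, whose volume is at most $C^R$. So a block has at most $(C/\rho)^R$ cells, and a shorter block has no more. The number of monomials of degree at most $5M$ in $2R$ variables is

$$\binom{5M+2R}{2R}\le\Big(e+\frac{5eM}{2R}\Big)^{2R}\le(C/\epsilon^2)^{2R}.$$

Each window factor in (16) is thus a sum of at most $S=(2/\epsilon)^{CR}$ products of univariate functions. Each table factor is a sum of at most $|\Gamma|^{m+1}$ such products, and $|\Gamma|\le\Lambda^{11}$.

A sum of $n$ such products, involving only the coordinates in an interval, has an explicit tensor train of rank $n$ at cuts inside the interval and rank $1$ elsewhere. Multiplying functions corresponds to taking Kronecker products of their matrices. Any cut is crossed by at most two windows and $m$ tables. Hence $\alpha_\theta$ has rank at most

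$$S^2|\Gamma|^{m(m+1)}\le\Lambda^{C\log(2/\epsilon)} .$$

The same count bounds $N$. Finally, after removing the constant term of $P_{j,Q}$, we obtain $E_{j,Q}$ by $5M$ truncated polynomial multiplications. The construction cost is therefore polynomial in these counts. ∎

*Proof of Proposition 3.4.* Convexity and the Lipschitz bound follow from those of log-sum-exp.

Let $Z(y)=h^D\sum_{k\in\mathcal K}\mathcal N(y|k,\sigma^2I)$ and $\tilde Y\sim q(\cdot|Y)$. Jensen's inequality gives $\log v_a(y)\ge\log Z(y)+\sum_kq(k|y)a(k)$. With the formula for $c_v$, this yields

$$\mathcal L(v_a)\le F(a)+\frac{\sigma^2\,\mathbb E\|X\|^2}{2\epsilon^2}-\mathbb E\log Z(Y).\tag{17}$$

The middle term is at most $C/\Lambda$. We next show that

$$-\mathbb E\log Z(Y)\le C/\Lambda,\qquad\mathbb E|a^*(\tilde Y)-a^*(Y)|\le C/\Lambda .\tag{18}$$

Let $\mathcal E$ be the set of points all of whose blocks have norm at most $3\kappa\sqrt R$. Since $\mathbb E\|Y_{B_j}\|^2\le2\kappa^2R$, concentration gives $\mathbb P(Y\notin\mathcal E)\le De^{-R}\le\Lambda^{-99}$. It also gives $\mathbb E\|Y\|^4\le CD^2$.

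*Points in $\mathcal E$.* Here $y+[-1,1]^D\subset\mathcal D$. A one-dimensional Riemann sum of mesh $h$ differs from the integral by at most $h$ times the total variation of the integrand. For a Gaussian density of variance $\sigma^2$, with or without restriction to distance $1$ from its mean, this error is at most $h/\sigma=\sigma$. The mass beyond that distance is at most $\sigma^2$. Hence

$$Z(y)\ge(1-2\sigma)^D\ge1-2D\sigma\ge\tfrac12,\qquad-\log Z(y)\le4D\sigma .$$

The corresponding Riemann sum for the second central moment is at most $C\sigma^2$. Extending the sum from $\mathcal K$ to $h\mathbb Z^D$ gives

$$\sum_kq(k|y)\|k-y\|^2\le2D\cdot C\sigma^2(1+\sigma)^{D-1}\le CD\sigma^2 .$$

By (14), the conditional mean of $|a^*(\tilde Y)-a^*(y)|$ is then at most $C\Lambda^3\sqrt D\,\sigma\le C/\Lambda$.

*Points outside $\mathcal E$.* Since $0\in\mathcal K$, we have $-\log Z(y)\le\sigma^{-2}(D+\|y\|^2)$. By (14), $|a^*(\tilde Y)|+|a^*(y)|\le2\Lambda^4+\Lambda^2(1+\|y\|)^2$. By Cauchy–Schwarz, both contributions are at most $C\Lambda^{11}\Lambda^{-99/2}$. This proves (18).

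The cubes $k+[0,h)^D$ are disjoint. On the cube at $k\in\mathcal K$, the function $a^*(y)+\langle x,y\rangle/\epsilon$ differs from its value at $k$ by at most $h\sqrt D(3\Lambda^3+\|x\|/\epsilon)$. Therefore

$$\log\Big(h^D\sum_{k\in\mathcal K}e^{a^*(k)+\langle k,x\rangle/\epsilon}\Big)\le\log c_{v^*}(x)+h\sqrt D\,(3\Lambda^3+\|x\|/\epsilon).$$

Taking expectations and using (18) gives $F(a^*)\le\mathcal L(v^*)+C/\Lambda$. Combining this with (17), (18) and (2) finishes the proof. ∎

### A.3 Proof of Theorem 3.5

**Stage 1: the histograms.** We show that

$$\mathbb E\,\mathrm{TV}(p_i,\hat p_i)\le C\Lambda^{-5},\qquad i=0,1.\tag{19}$$

Let $p=e^{-V}$ be either marginal. Define a density $\bar p$ on $[-\Lambda,\Lambda)^D$ by replacing $V$ on each product of bins by its value at the lower corner, and normalizing. The gradient $\nabla V$ is $\kappa$-Lipschitz with mean zero, so $\|\nabla V\|\le C\sqrt D\,\Lambda$ on this box. The replacement thus changes $V$ by at most $CD\Lambda^{-7}$. By concentration, the mass of $p$ outside the box is at most $\Lambda^{-6}$. So $\mathrm{TV}(p,\bar p)\le C\Lambda^{-6}$.

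Telescoping as in (15) writes $V$ as a sum of functions of $m+1$ consecutive coordinates. Under $\bar p$, the bin labels therefore form an exact Markov chain of order $m$. Let $\bar\mu_l$ be their law at the positions $[l-m,l]$, and let $\hat\mu_l$ be the empirical law of the sample labels at these positions. There are at most $(2\Lambda^9)^{m+1}\le\Lambda^{10m+10}$ possible values, so

$$\mathbb E\,\mathrm{TV}(\bar\mu_l,\hat\mu_l)\le\mathrm{TV}(p,\bar p)+\big(\Lambda^{10m+10}/\Lambda^{10m+22}\big)^{1/2}\le C\Lambda^{-6}.$$

By the triangle inequality, the TV distance between the two transition kernels at $l$, averaged over the history under $\bar p$, is at most $2\,\mathrm{TV}(\bar\mu_l,\hat\mu_l)$. Coupling the two chains step by step gives $\mathrm{TV}(\bar p,\hat p)\le2\sum_l\mathrm{TV}(\bar\mu_l,\hat\mu_l)$. This proves (19).

Let $\hat F$ be (6) with $\hat p_0,\hat p_1$ in place of $p_0,p_1$. The difference $F(a)-F(0)$ is a sum of two expectations of functions bounded by $\|a\|_\infty$. Since $\|a_\theta\|_\infty\le2\Lambda^4$, (19) implies

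$$\mathbb E\sup_{\theta\in\Theta}\big|F(a_\theta)-F(0)-\hat F(a_\theta)+\hat F(0)\big|\le C/\Lambda .\tag{20}$$

**Stage 2: optimization.** We use the usual analysis of averaged stochastic gradients (Nemirovski et al., 2009), allowing a small bias. Condition on the data. Let $\theta_n$ be the iterates and $g_n=\chi(k^-)-\chi(k^+)$, so that $\|g_n\|^2\le4N$.

If $k^-$ were drawn using $a_{\theta_n}$, then $g_n$ would be an unbiased gradient of the convex function $\theta\mapsto\hat F(a_\theta)$. Using $\tilde a_{\theta_n}$ instead changes the law of $k^-$ by at most $C\Lambda^{-5}$ in total variation. Since $|\langle\chi(k),\theta_n-\theta^\circ\rangle|\le4\Lambda^4$,

$$\hat F(a_{\theta_n})-\hat F(a_{\theta^\circ})\le\mathbb E\big[\langle g_n,\theta_n-\theta^\circ\rangle\,\big|\,\theta_n\big]+C/\Lambda .$$

Projection onto $\Theta$ does not increase the distance to $\theta^\circ$, so (7) gives

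$$\langle g_n,\theta_n-\theta^\circ\rangle\le\frac{N\Lambda}2\big(\|\theta_n-\theta^\circ\|^2-\|\theta_{n+1}-\theta^\circ\|^2\big)+\frac2\Lambda .$$

Average over the $N^2\Lambda^8$ steps, and use convexity together with $\|\theta^\circ\|^2\le N\Lambda^6$. This gives

$$\mathbb E\big[\hat F(a_{\bar\theta})-\hat F(a_{\theta^\circ})\big]\le C/\Lambda .\tag{21}$$

**Stage 3: conclusion.** By Propositions 3.3 and 3.4, followed by (20) and (21),

$$\mathbb E\,\mathrm{KL}(T^*\|T_{\hat v})\le\mathbb E\big[F(a_{\bar\theta})-F(a_{\theta^\circ})\big]+C/\Lambda\le C'/\Lambda .$$

The constant $C'$ depends only on $\kappa,m$. The right side is at most $\delta$ once $\Lambda_0\ge C'$.

Each training step builds the tensor train (16), draws $k^-$ and $k^+$, evaluates the features and projects. Both draws use the procedure in the proof of Proposition 3.1. For $k^+$ it is applied to the weights $h^D\mathbf 1_{\mathcal K}$, which are (16) at $\theta=0$. Projection onto intervals and $\ell^1$ balls requires only clipping, sorting and thresholding. All these costs, the number of steps and the cost of the histograms are at most $\Lambda^{C\log(2/\epsilon)}$. Proposition 3.1 gives the inference costs. ∎

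### A.4 Proofs of the Lower Bounds

*Proof of Proposition 5.1.* The product of the one-dimensional EOT plans has the form (1) and the right marginals, so it is $\pi^*$. Write $\pi^*(y|x)=\prod_i\nu_{x_i}(y_i)$.

No $\nu_x$ is Gaussian. Otherwise the one-dimensional adjusted potential would be Gaussian, and, since the source is Gaussian, so would be the target. Define

$$\beta(x)=\sup\Big\{\int\sqrt{\nu_x\,g}\;:\;g\text{ a Gaussian density on }\mathbb R\Big\}.$$

A density that is a Hellinger limit of Gaussians is Gaussian. Thus $\beta(x)<1$ for every $x$, and $c_\epsilon=\min(1,-2\,\mathbb E\log\beta(X_1))$ is positive.

Let $g$ be any Gaussian density on $\mathbb R^D$. Its last coordinate is Gaussian given the others, and the remaining marginal is Gaussian. Integrating out the coordinates one at a time gives $\int\sqrt{\pi^*(\cdot|x)\,g}\le\prod_i\beta(x_i)$.

The density $\pi_v(\cdot|x)$ is a mixture of $K$ Gaussians, with some weights $w_k$. Since $\sum_k\sqrt{w_k}\le\sqrt K$, Jensen's inequality gives

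$$\mathrm{KL}\big(\pi^*(\cdot|x)\|\pi_v(\cdot|x)\big)\ge-2\log\int\sqrt{\pi^*(\cdot|x)\,\pi_v(\cdot|x)}\ge-2\sum_i\log\beta(x_i)-\log K .$$

Averaging over $x$ and using (2) proves the claim. ∎

*Proof of Proposition 5.2.* In this proof all constants are absolute. Let $D=2n$, and let $H$ be the adjacency matrix of the path on $D$ vertices. Take $p_0=\mathcal N(0,I)$ and $p_1=\mathcal N(0,\Sigma)$ with $\Sigma=(3I-H)^{-1}$. Both lie in $\mathcal M_D(5,1)$. The conditional plan is

$$\pi^*(\cdot|x)=\mathcal N(Sx,\epsilon S),\qquad S=(\Sigma+\epsilon^2I/4)^{1/2}-\epsilon I/2\preceq I .$$

Indeed, this plan has the form (1), and $S^2+\epsilon S=\Sigma$. Let $\mathsf L$ and $\mathsf R$ denote the first and last $n$ coordinates.

**Stage 1: rank bounds information.** Fix $x_{\mathsf L}$. By (3), $v$ is a sum of at most $r$ products of a function of $y_{\mathsf L}$ and a function of $y_{\mathsf R}$. As $x_{\mathsf R}$ varies, the densities $\pi_v(y_{\mathsf L}|x)$ therefore span a space of dimension $r'\le r$.

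Choose $r'$ of these densities whose determinant, in a fixed basis of the space, is at least half the supremum in absolute value. This is the barycentric spanner construction of Awerbuch and Kleinberg (2008). By Cramer's rule, every density in the family is a combination of the chosen ones with coefficients in $[-2,2]$. It is therefore at most $2r\bar q$, where $\bar q$ is the average of the chosen densities.

For any density $\bar q$, the mean of $\mathrm{KL}(\pi^*(y_{\mathsf L}|x)\|\bar q)$ over $x_{\mathsf R}$ is at least the mutual information between $Y_{\mathsf L}$ and $X_{\mathsf R}$ given $x_{\mathsf L}$. Data processing and the formula for Gaussian entropy now give

$$\mathrm{KL}(\pi^*\|\pi_v)+\log(2r)\ge\frac12\log\frac{\det(\epsilon S_{\mathsf{LL}}+S_{\mathsf{LR}}S_{\mathsf{LR}}^\top)}{\det(\epsilon S_{\mathsf{LL}})}\ge\log|\det S_{\mathsf{LR}}|+\frac n2\log\frac1\epsilon .\tag{22}$$

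**Stage 2: the determinant.** For $B,w>0$ we have the elementary identity

$$\frac1\pi\int_0^B\frac{\sqrt{1/u-1/B}}{u+w}\,du=\sqrt{1/w+1/B}-\sqrt{1/B}.$$

Applying it to the eigenvalues of $3I-H$, with $B=4/\epsilon^2$, yields

$$S=\int_3^{3+4/\epsilon^2}(zI-H)^{-1}\varrho(z)\,dz,\qquad\varrho(z)=\frac1\pi\sqrt{\frac1{z-3}-\frac{\epsilon^2}4}.$$

Let $U_l$ be the characteristic polynomial of the path on $l$ vertices, with $U_0=1$. It is monic of degree $l$. The cofactor formula gives $(zI-H)^{-1}_{ij}=U_{i-1}(z)U_{D-j}(z)/U_D(z)$ for $i\le j$. After reversing its columns, $S_{\mathsf{LR}}$ is therefore the Gram matrix of $U_0,\dots,U_{n-1}$ for the positive measure $\varrho(z)\,dz/U_D(z)$.

On $[4,5]$ this measure has density at least $7^{-2n}/(2\pi)$. The Gram determinant of monic polynomials of degrees $0,\dots,n-1$ on a unit interval is the Hilbert determinant. Hence

$$|\det S_{\mathsf{LR}}|\ge\Big(\frac{7^{-2n}}{2\pi}\Big)^n\prod_{l=0}^{n-1}\frac1{(2l+1)\binom{2l}l^2}\ge e^{-C_2n^2}$$

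for an absolute constant $C_2\ge1$. Take $n=\lfloor\log(1/\epsilon)/(4C_2)\rfloor$. For small $\epsilon$, the right side of (22) is then at least $\frac n4\log(1/\epsilon)\ge c\log^2(1/\epsilon)$. ∎

## Appendix B: Limitations

1. The exponents are large and have not been optimized. Theorem 3.5 is a complexity result. We report no experiments and make no claim of practical speed.
2. Both marginals must be strongly log-concave and log-smooth, so multimodal chains are not covered. Extending Lemma A.2 to them is the main open step.
3. Both marginals must be Markov in the same known ordering of the coordinates. The polynomial count in Proposition 3.3 does not extend to two-dimensional lattices.
4. The running time is quasi-polynomial in $1/\epsilon$. Proposition 5.2 shows that this is unavoidable for potentials of the form (3), but it does not apply to other representations.
5. We count operations on real numbers. The matrices in (3) may have entries of both signs, and we do not analyze rounding errors.
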